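\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sign}{\mathop{\mathrm{Sign}}}
\newcommand{\Tesc}{T_{\mathrm{esc}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Memory Thresholds for Adaptive Sign Switching in On-line Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Hebbian rules for Independent Component Analysis (ICA) contain a sign which has to match the kurtosis of the source. When this sign is known, about $N^3$ iterations are needed to find one symmetric source in an $N$-dimensional Gaussian background. A blind algorithm must estimate the sign, and the standard method uses a running average of a function of the output. The resulting escape time is determined here, up to logarithmic factors, in terms of the memory $L$ of the average. For $L\ll N^2$ the switch has a preferred sign. Sources with one sign of kurtosis then take $N^3L$ iterations, while the others are not found in polynomial time under any schedule of $O(N^{-1})$ learning rates. For $N^2\ll L\ll N^3$ both kinds take $N^7/L$ iterations. As $L$ passes $N^3$ the escape time drops abruptly from $N^4$ to $N^3$. No better switch can remove this jump. For $L\ll N^3$, every rule whose sign and learning rate are a fixed function of its last $L$ outputs needs $N^7/L$ iterations on one of any two sources of opposite kurtosis, and a majority vote attains this bound.

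\section{Introduction}

Independent component analysis (ICA) looks for projections of the data which are as far from Gaussian as possible. A projection can differ from a Gaussian in two opposite ways, so a gradient rule has to know whether to climb or descend its contrast function. \citet{hyva98} showed that one non-linearity serves for both cases if it is multiplied by a suitable sign, and proposed estimating that sign on-line from the output. Extended Infomax has a similar switch \citep{lee99}.

In high dimension most of the learning time is spent near the initial conditions. \citet{rattray02} found that the Hebbian rule is trapped there by its own fluctuations unless the learning rate is $O(N^{-2})$, so that escape takes of order $N^3$ iterations for $N$-dimensional data \citep[see also][]{basalyga03}. This time-scale now follows rigorously from the theory of \citet{benarous21}, as explained by \citet{ricci25}. Scaling limits and finite-sample bounds are also available \citep{wang17,li21,genc26}. In these analyses the sign is fixed in advance. Rattray makes two remarks on the adaptive choice. He warns that the sign needed for escape may differ from the one needed for asymptotic stability, and he reports that the adaptive scheme behaved much like the correct fixed sign in simulations with a uniform source and a cubic non-linearity.

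This paper asks how much the adaptive sign costs and how long its memory has to be. The question does not seem to have been considered before. It arises even for the cubic non-linearity, where the two sign conditions agree. Initially the kurtosis of the output is $O(N^{-2})$, so about $N^4$ outputs are needed to measure its sign. This is more than the whole learning time with a known sign, and the switch therefore operates mostly on noise.

Matching upper and lower bounds on the escape time are proved below. They show two thresholds in the memory $L$. Below $L\approx N^2$ the standard switch fails for one sign of kurtosis. At $L\approx N^3$ the exponent of the escape time is discontinuous. The second threshold is then shown to hold for the best of all rules with memory $L$. The results are stated in section~\ref{sec_results} and proved in the appendices.

\section{Data model}

The model is the one used by \citet{rattray02} to study escape. The data are sphered and contain one non-Gaussian source along an unknown unit vector $\bm a$,
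\begin{equation}
\bm x_t=s_t\bm a+\bm\xi_t\ ,\qquad \bm\xi_t\sim\mathcal N(\bm 0,\bm I-\bm a\bm a^{\mathrm T})\ ,
\end{equation}
with all the $s_t$ and $\bm\xi_t$ independent. The $s_t$ have a common symmetric law which does not depend on $N$. It has unit variance, its kurtosis $\kappa_4=\E s^4-3$ is non-zero, and $\E\exp(\epsilon s^2)<\infty$ for some $\epsilon>0$. The last condition holds for bounded sources and finite Gaussian mixtures, and it allows either sign of $\kappa_4$.

A unit vector $\bm w$ with overlap $R=\bm w^{\mathrm T}\bm a$ has output
\begin{equation}
y=\bm w^{\mathrm T}\bm x=Rs+\sqrt{1-R^2}\,z\ ,\qquad z\sim\mathcal N(0,1)\ .
\end{equation}
The density of $y$ is written $p_R$ and averages over it are written $\av{\cdot}_R$. Brackets with no subscript are Gaussian averages. Several outputs inside one pair of brackets are independent.

\section{Algorithm}

The weight vector starts uniformly on the unit sphere and follows the normalised Hebbian rule,
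\begin{equation}
\bm w_{t+1}=\frac{\bm w_t+\gamma_t\phi(y_t)\bm x_t}{\|\bm w_t+\gamma_t\phi(y_t)\bm x_t\|}\ ,\qquad y_t=\bm w_t^{\mathrm T}\bm x_t\ .
\label{eqn_rule}
\end{equation}
The signed gain $\gamma_t$ is a function of $t$ and the earlier outputs $y_0,\ldots,y_{t-1}$. It satisfies $|\gamma_t|\le\mu/N$ for an arbitrary fixed $\mu>0$. The non-linearity $\phi$ is odd and has three continuous derivatives of at most polynomial growth, with $\av{\phi'''}\neq0$. Define
\begin{equation}
\beta=\tfrac16\kappa_4\av{\phi'''}\ ,\qquad \sigma_*=\Sign(\beta)\ .
\end{equation}
Escape with a fixed sign requires that sign to be $\sigma_*$ \citep{rattray02}.

The switch of \citet{hyva98} is based on the statistic $g(y)=y\phi(y)-\phi'(y)$. With a running average of memory $L$ it reads
\begin{equation}
\gamma_t=\eta_t\sigma_t\ ,\qquad \sigma_t=\Sign(k_t)\ ,\qquad k_{t+1}=k_t+\frac{g(y_t)-k_t}{L}\ ,\qquad k_0=0\ .
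\label{eqn_switch}
\end{equation}
Here $\Sign(0)=1$ and $\eta_t\in[0,\mu/N]$ is a deterministic schedule. For Gaussian outputs $\av{g}=0$. The next two moments are written $v^2=\av{g^2}$ and $\rho=\av{g^3}$.

Let $R_t=\bm w_t^{\mathrm T}\bm a$. The escape time is
\begin{equation}
\Tesc=\min\{t:|R_t|\ge\bar R\}\ ,
\end{equation}
where $\bar R>0$ is any sufficiently small constant. ``With high probability'' will mean with probability tending to one as $N\to\infty$, uniformly over the rules and memories under consideration.

\section{Escape times for large input dimension}
\label{sec_results}

Let $G(R)=\av{g}_R$ be the mean of the switching statistic. Let $h(R)=\E[\phi(y)(s-Ry)]$, which to first order is the mean change in $R$ per unit gain. Integration by parts in $z$ gives $\E[y\phi]=R\,\E[s\phi]+(1-R^2)\E[\phi']$. Hence $G=R(\E[s\phi]-R\,\E[\phi'])$ and
\begin{equation}
h(R)=\frac{1-R^2}{R}\,G(R)\ ,\qquad G(R)=\beta R^4+O(R^6)\ .
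\label{eqn_hG}
\end{equation}
The expansion is justified in appendix~\ref{app_output}. By the identity, a switch which knew $G(R)$ exactly would always choose the direction of increasing $|R|$. The difficulties described below come entirely from sampling.

\subsection{Bias of the switch}

Suppose that $R$ is held fixed. Lemma~\ref{lem_edge} shows that the mean sign in equilibrium is
\begin{equation}
\av{\sigma}_R=2\Phi(u)-1-\frac{B}{\sqrt L}+O(L^{-1}+R^4)\ ,\qquad
u=\frac{\sqrt{2L}\,G(R)}{v_R}\ ,\quad B=\frac{2\rho}{9\sqrt\pi\,v^3}\ ,
\label{eqn_bias}
\end{equation}
where $\Phi$ is the normal distribution function and $v_R^2$ is the variance of $g$ under $p_R$. The term $2\Phi(u)-1$ carries the signal, and it is of order $\sqrt L/N^2$ at the initial overlap $R\sim N^{-1/2}$. The term $B/\sqrt L$ is present for purely Gaussian data. It appears because the sign of $k_t$ responds to its median, which differs from its mean when $g$ is skewed. The two terms are comparable when $L\sim N^2$.

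The rest of this subsection is a heuristic guide and is not used in the proofs. Replacing $\sigma_t$ by its mean gives, for small $u$, a diffusion in the potential
\begin{equation}
U(R)=\frac{\av{\phi^2}\eta^2N}{4}\,R^2+\frac{\eta\beta B}{4\sqrt L}\,R^4-\frac{\eta\beta^2\sqrt L}{4\sqrt\pi\,v}\,R^8\ .
\end{equation}
The quadratic term is Rattray's stochastic trap, which is weakened by lowering $\eta$. If $\beta\rho>0$ then the quartic term is a second trap. Lowering $\eta$ does not weaken this one relative to the driving term.

Time-scales are most easily seen in the coordinate $X\simeq-1/(2|\beta|R^2)$. The distance to be covered is of order $N$. Near the initial conditions each step adds $\sigma_*\gamma_t$ and loses an amount of order $\gamma_t^2N^2$. If $\sigma_*\sigma_t$ has mean $m>0$, the best learning rate is $\eta\sim m/N^2$ and the journey takes $N^3/m^2$ steps. There is also a second route. The sign stays correlated for about $L$ steps, during which $X$ can move by at most about $L/N^2$. Once $L\gg N^3$, one lucky stretch covers the whole distance.

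\subsection{Escape under the running average}

The optimal escape time of (\ref{eqn_switch}) is said to be $\tilde\Theta(T)$ if two statements hold with high probability. Firstly, $\Tesc\ge T/\log^AN$ for every schedule $\eta_t$. Secondly, $\Tesc\le T\log^AN$ for some constant learning rate which depends only on $N$, $L$ and $\phi$. Here and below $A$ is a sufficiently large constant depending only on $\phi$.

\begin{theorem}
\label{thm_switch}
Assume that $\rho\ne0$. There are constants $L_0$ and $c>0$ such that the rule (\ref{eqn_rule}) with the switch (\ref{eqn_switch}) behaves as follows.
\begin{enumerate}
\item[(i)] Let $L_0\le L\le N^2/\log^AN$. If $\beta\rho<0$, the optimal escape time is $\tilde\Theta(N^3L)$. If $\beta\rho>0$, then for every schedule, with high probability,
\[
\Tesc\ge\exp\{(N^2/L)^c\}\ ,
\]
and this bound exceeds every power of $N$.
\item[(ii)] For $N^2\log^AN\le L\le N^3/\log^AN$ the optimal escape time is $\tilde\Theta(N^7/L)$.
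\item[(iii)] For $L\ge N^3\log^AN$ the optimal escape time is $\tilde\Theta(N^3)$.
\end{enumerate}
\end{theorem}

In case (iii) the switch matches the performance of a known sign, but it does not do so by finding out the sign. By lemma~\ref{lem_compare}, $N^3$ outputs produced at overlaps of order $N^{-1/2}$ are within total variation distance $O(N^{-1/2})$ of Gaussian noise. A long memory helps because it makes the switch keep a random guess for long enough.

\subsection{Other rules with finite memory}

One might hope to do better with another statistic, a softer switch, or a learning rate which grows with the evidence. To cover all of these, say that a rule has \emph{memory $L$} if
\begin{equation}
\gamma_t=F(y_{t-1},\ldots,y_{t-L})\qquad\mbox{for all }t\ge L\ .
\label{eqn_F}
\end{equation}
Here $F$ is any measurable function bounded by $\mu/N$. It may depend on $N$ but not on $t$. One example is the majority vote, defined for odd $L$ by
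\begin{equation}
\gamma_t=\eta\,\Sign\Big(\sum_{j=1}^L\psi(y_{t-j})\Big)\ ,\qquad \psi(y)=\Sign(\av{\phi'''})\,\Sign(z_0-|y|)\ ,
\label{eqn_vote}
\end{equation}
where $z_0\simeq0.674$ is the median of $|z|$. For even $L$ the oldest vote is dropped, and $\gamma_t=\eta$ for $t<L$.

\begin{theorem}
\label{thm_general}
Fix any two source laws whose kurtoses have opposite signs, and let $1\le L\le N^3/\log^AN$.
\begin{enumerate}
\item[(i)] Every rule with memory $L$ has, for at least one of the two sources, $\Tesc\ge N^7/(L\log^AN)$ with high probability.
\item[(ii)] The majority vote, with a learning rate depending only on $N$, $L$ and $\phi$, has $\Tesc\le(N^7/L)\log^AN$ with high probability for both sources.
\end{enumerate}
For $L\ge N^3\log^AN$ the best escape time achievable for both sources is $N^3$, up to logarithmic factors.
\end{theorem}

The lower bound allows $F$ to be designed for the two given laws, so the only missing information is which of them is present. With bounded memory this one bit raises the escape time from $N^3$ to $N^7$. Table~\ref{tab} collects the exponents.

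\begin{table}[h]
\begin{center}
\begin{tabular}{lccc}
\hline
 & $0\le b<2$ & $2<b<3$ & $b>3$\\
\hline
Running average, $\beta\rho<0$ & $3+b$ & $7-b$ & $3$\\
Running average, $\beta\rho>0$ & $\infty$ & $7-b$ & $3$\\
Best rule with memory $L$, worse source & $7-b$ & $7-b$ & $3$\\
\hline
\end{tabular}
\end{center}
\caption{The exponent of $N$ in the optimal escape time when $L=L_0N^b$. The exponent for a known sign is 3.}
\label{tab}
\end{table}

Memory here measures how quickly a rule forgets, and not how many bits it stores. A rule with a clock lies outside (\ref{eqn_F}). It can try each sign in turn without looking at the outputs, and then escapes in about $N^3$ iterations (appendix~\ref{app_long}). This beats every rule with memory $L\ll N^3$, on its worse source, by a factor of at least about $N$.

\section{Two standard non-linearities}

For $\phi(y)=y^3$ one has $g(y)=y^4-3y^2$ and $\beta=\kappa_4$. The Gaussian moments give
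\[
v^2=105-6\cdot15+9\cdot3=42\ ,\qquad \rho=10395-9\cdot945+27\cdot105-27\cdot15=4320\ ,
\]
so that $B\simeq1.99$. The switch therefore prefers negative kurtosis. For any fixed $L\ge L_0$ a uniform source is found in $\tilde\Theta(N^3)$ iterations, as with a known sign. This is consistent with the simulations reported by \citet{rattray02}. Now take instead a sparse source which equals $\pm2$ with probability $1/8$ each and is zero otherwise, so that $\kappa_4=1$. The same algorithm then needs at least $\exp(N^c)$ iterations. According to (\ref{eqn_bias}), the mean sign is wrong until $R^4\simeq80/(7\kappa_4L)$.

For $\phi(y)=\tanh(y)$ one has $\av{\phi'''}=\av{(z^2-1)\phi'(z)}<0$, since $\phi'$ decreases with $|z|$. A rough numerical integration gives $\rho\simeq0.7$. The preference is then reversed, and it is the uniform source which is trapped.

\section{Conclusion}

The cost of estimating the sign in on-line Hebbian ICA was determined up to logarithmic factors. The usual running average handles both signs of kurtosis only when its memory exceeds about $N^2$. A majority vote removes that restriction, but no rule with memory $L\ll N^3$ can handle both signs in fewer than about $N^7/L$ iterations. The time-scale $N^3$ is recovered only when the memory is as long as the learning process itself.

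The closest related effect occurs in regression, when the link function of a single-index model is learned together with its direction. The leading power of the overlap in the objective is then doubled \citep{bietti22,pillaud25}, and the $R^8$ term in $U$ has the same origin. Those studies concern gradient flow. The dependence on $L$, the failure for one sign and the jump at $N^3$ all come from fluctuations of an on-line estimate. That the sample kurtosis of Gaussian data has a skewed distribution is classical. What is added here is its effect on the dynamics.

The lower bounds concern rules of the form (\ref{eqn_rule}) and not the estimation problem itself, for which other methods need only about $N^2$ examples \citep{auddy23,ricci25}. The analysis is asymptotic and covers one source, one projection and exact normalisation. It follows the overlap up to a small constant, and the powers of $\log N$ have not been optimised. It remains to be seen whether switches in algorithms with a square de-mixing matrix have similar thresholds.

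\appendix

\section{Distribution of the output}
\label{app_output}

Throughout the appendices $N$ is sufficiently large. The positive constants $c$ and $C$ may change from line to line and depend only on $\phi$, $\mu$, $\bar R$ and the source law. The monic Hermite polynomials are written $H_j$, and $\|f\|_p=\av{|f|^p}^{1/p}$. The first lemma uses the Hermite expansion of the likelihood ratio, a standard tool for this model \citep[see, for example,][]{ricci25}.

\begin{lemma}
\label{lem_density}
If $\bar R\le1/4$ is small enough and $|R|,|R'|\le\hat R\le2\bar R$, then
\begin{equation}
p_R(y)\ge e^{-(1+y^2)/6}p_0(y)\ ,\qquad \int\frac{p_{R'}^2}{p_R}\,dy\le1+C\hat R^6(R-R')^2\ .
\label{eqn_chi}
\end{equation}
If $f$ has polynomial growth then $\av{f}_R$ is analytic in $R$, and
\begin{equation}
\av{f}_R=\av{f}+\tfrac1{24}\kappa_4\av{fH_4}R^4+O(R^6)\ .
\label{eqn_expand}
\end{equation}
\end{lemma}

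\begin{proof}
Given $s$, the output is $\mathcal N(Rs,1-R^2)$. Jensen's inequality in $s$ shows that $q_R=p_R/p_0$ is at least $\exp\{-R^2(1+y^2)/(2-2R^2)\}$. This gives the first bound, and also $\|1/q_R\|_2\le C$. By Mehler's formula,
\[
q_R(y)=\sum_{j\ge0}\frac{R^j\,\E H_j(s)}{j!}\,H_j(y)\ .
\]
The tail condition gives $\E|H_j(s)|\le\E(|s|+|z|)^j\le C^j\sqrt{j!}$, and Gaussian hypercontractivity gives $\|H_j\|_4\le3^{j/2}\sqrt{j!}$. The $j$th term therefore has 4-norm at most $(C|R|)^j$. The odd terms and the term $j=2$ vanish, and $\E H_4(s)=\kappa_4$. This proves (\ref{eqn_expand}) and shows that $\|q_R-q_{R'}\|_4\le C\hat R^3|R-R'|$. Finally, the integral in (\ref{eqn_chi}) equals
\[
1+\av{(q_R-q_{R'})^2/q_R}\le1+\|q_R-q_{R'}\|_4^2\,\|1/q_R\|_2\ .\qedhere
\]
\end{proof}

Integration by parts gives $\av{gH_4}=4\av{\phi H_3}=4\av{\phi'''}$. This proves the expansion in (\ref{eqn_hG}) and shows that $g$ is not constant. For the vote, $\av{\psi}=0$ and
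\[
\av{H_4(z)\Sign(z_0-|z|)}=4z_0(3-z_0^2)p_0(z_0)>0\ .
\]
We can therefore take $\bar R$ so small that, for $|R|\le2\bar R$,
\begin{equation}
cR^4\le\sigma_*G(R)\le CR^4\ ,\qquad \sigma_*\av{\psi}_R\ge cR^4\ ,\qquad v_R,\ \av{\phi^2}_R\in[c,C]\ .
\label{eqn_signs}
\end{equation}

The next lemma compares outputs produced at a moving overlap with independent outputs.

\begin{lemma}
\label{lem_compare}
Let $\mathcal G_0\subset\cdots\subset\mathcal G_n$ be $\sigma$-fields. For $0\le i<n$ let $y_i$ be $\mathcal G_{i+1}$-measurable, with conditional density $p_{R_i}$ given $\mathcal G_i$. Let $R'$, $\hat R$ and $d$ be $\mathcal G_0$-measurable. Suppose that $|R_i|,|R'|\le\hat R\le2\bar R$, that $|R_i-R'|\le d$ and that $n\hat R^6d^2\le1$. Then every bounded $f=f(y_0,\ldots,y_{n-1})$ satisfies
\[
\big|\E[f\,|\,\mathcal G_0]-\av{f}_{R'}\big|\le C\sqrt n\,\hat R^3d\ \E[f^2\,|\,\mathcal G_0]^{1/2}\ .
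\]
\end{lemma}

\begin{proof}
Condition on $\mathcal G_0$ and let $Z=\prod_ip_{R'}(y_i)/p_{R_i}(y_i)$. Integrating out the outputs from last to first gives $\E[Zf]=\av{f}_{R'}$ and $\E Z=1$. In the same way (\ref{eqn_chi}) gives $\E Z^2\le(1+C\hat R^6d^2)^n$, so that $\E(Z-1)^2\le Cn\hat R^6d^2$. Now apply the Cauchy--Schwarz inequality to $\E[(Z-1)f]$.
\end{proof}

\begin{lemma}
\label{lem_edge}
Let $L\ge3$, $n\ge L\log L$, $|\theta|\le L^{-2}$ and $|R|\le\bar R$. Put
\[
W=\frac1L\sum_{j=0}^{n-1}(1-1/L)^jg(y_j)\ .
\]
Then $\av{\Sign(\theta+W)}_R$ is given by the right-hand side of (\ref{eqn_bias}), uniformly in these parameters.
\end{lemma}

\begin{proof}
Let $\rho_R$ be the third central moment of $g$ under $p_R$. Summing geometric series shows that the first three cumulants of $W$ are $G(R)$, $v_R^2/(2L)$ and $\rho_R/(3L^2)$, each up to a factor $1+O(1/L)$. The standardised version of $W$ is $\sum_jb_jY_j$, where the $Y_j$ are independent standardised copies of $g(y)$ and $\sum_j b_j^2=1$. All the weights are at most $C/\sqrt L$, and the first $\lfloor L\rfloor$ are at least $c/\sqrt L$. Its third cumulant is
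\[
\omega=\frac{2\sqrt2\,\rho_R}{3v_R^3\sqrt L}\,\big(1+O(1/L)\big)\ .
\]

Let $\chi$ be its characteristic function and put $\chi_0(\xi)=e^{-\xi^2/2}(1+\omega(\mathrm i\xi)^3/6)$. The $Y_j$ have bounded fourth moments. For $|\xi|\le c\sqrt L$ it follows that $\log\chi=-\xi^2/2+\omega(\mathrm i\xi)^3/6+O(\xi^4/L)$, and hence
\[
|\chi-\chi_0|\le CL^{-1}(\xi^4+\xi^6)e^{-\xi^2/4}\ .
\]
There is a compact interval on which $g'\neq0$, and $p_R\ge c$ there by (\ref{eqn_chi}). The law of $g(y)$ thus dominates a fixed multiple of Lebesgue measure on a fixed interval. For $|\xi|\ge c\sqrt L$ each of the first $\lfloor L\rfloor$ factors of $\chi$ therefore has modulus at most $1-c$, so that $|\chi|\le e^{-cL}$.

The function $\chi_0$ is the Fourier--Stieltjes transform of $\Phi(x)+\omega(1-x^2)p_0(x)/6$. Esseen's smoothing inequality \citep[section XVI.3]{feller71} bounds the uniform distance between this function and the distribution function of $\sum_j b_jY_j$ by
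\[
C\int_{-L}^{L}\frac{|\chi-\chi_0|}{|\xi|}\,d\xi+\frac CL=O(1/L)\ .
\]
The point $W=-\theta$ corresponds to $x=-u(1+O(1/L))+O(L^{-3/2})$. Since $xp_0(x)$ is bounded, replacing this by $-u$ costs $O(1/L)$. Hence
\[
\av{\Sign(\theta+W)}_R=2\Phi(u)-1-\tfrac13\omega(1-u^2)p_0(u)+O(1/L)\ .
\]
To finish, use $(1-u^2)p_0(u)=(2\pi)^{-1/2}+O(|u|)$, $|u|\le C\sqrt LR^4$, and $\rho_R/v_R^3=\rho/v^3+O(R^4)$, which follows from (\ref{eqn_expand}).
\end{proof}

\section{A single learning step}

Fix a cut-off $\ell$ with $\log N\le\ell\le N^{\delta}$. Below, $D$ is a sufficiently large exponent depending only on $\phi$, and $\delta>0$ is sufficiently small in terms of $D$. Let $\F_t$ be generated by $\bm w_0$ and everything drawn before step $t$. Call step $t$ \emph{regular} if
\[
|s_t|\le\ell\ ,\qquad |y_t|\le\ell\ ,\qquad \big|\|\bm x_t\|^2-N\big|\le N^{2/3}\ .
\]
By the tail condition and the usual $\chi^2$ tail bound, the conditional probability of an irregular step is at most $e^{-c\ell^2}$.

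Passing to an inverse power of the overlap is a familiar way to integrate a power-law drift \citep[compare][]{benarous21}. The exact form used here is
\begin{equation}
X(R)=-\int_{|R|}^{\bar R}\frac{dr}{|h(r)|}\ ,\qquad 0<|R|\le2\bar R\ .
\end{equation}
By (\ref{eqn_hG}) and (\ref{eqn_signs}), $X'=\sigma_*/h$ and $|X''|\le CR^{-4}$. Also $X\sim-1/(2|\beta|R^2)$ as $R\to0$, and $X\ge0$ exactly when $|R|\ge\bar R$.

\begin{lemma}
\label{lem_step}
On a regular step, with the index $t$ omitted, $|\Delta R|\le|\gamma|\ell^D$ and
\begin{equation}
\Delta R=\gamma\phi(y)(s-Ry)-\tfrac12\gamma^2\phi(y)^2NR+O\big(\gamma^2\ell^D(1+N^{2/3}|R|)\big)\ .
\label{eqn_dR}
\end{equation}
If also $N^{-2/3}\le|R_t|\le\bar R$, then
\begin{equation}
X(R_{t+1})-X(R_t)=\sigma_*\gamma_t-Q_t+M_t\ .
\label{eqn_dX}
\end{equation}
Here $\E[M_t|\F_t]=0$ and $|M_t|\le|\gamma_t|\ell^D|R_t|^{-3}$, while $Q_t$ is $\F_t$-measurable and
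\begin{equation}
Q_t=\gamma_t^2\left[\frac{N|R_t|\av{\phi^2}_{R_t}}{2|h(R_t)|}+O\Big(\ell^D\big(R_t^{-4}+N^{2/3}R_t^{-2}\big)\Big)\right]+O(e^{-c\ell^2})\ .
\label{eqn_Q}
\end{equation}
\end{lemma}

\begin{proof}
The new overlap is $(R+\gamma\phi s)(1+q)^{-1/2}$, where $q=2\gamma y\phi+\gamma^2\phi^2\|\bm x\|^2$. Since $|\gamma|\le\mu/N$, on a regular step $|q|$ is at most $|\gamma|$ times a fixed power of $\ell$. Expanding $(1+q)^{-1/2}=1-q/2+O(q^2)$ and replacing $\|\bm x\|^2$ by $N$ gives (\ref{eqn_dR}) and the bound on $|\Delta R|$.

In the stated range $|\Delta R|\le|R|/2$, so that $\Delta X=\sigma_*\Delta R/h(R)+O(R^{-4}(\Delta R)^2)$. Let $Y$ equal $\Delta X$ on a regular step and zero otherwise. Define $M_t=Y-\E[Y|\F_t]$ and $Q_t=\sigma_*\gamma_t-\E[Y|\F_t]$. The bound on $M_t$ follows after enlarging $D$. To compute $\E[Y|\F_t]$, insert (\ref{eqn_dR}). By the Cauchy--Schwarz inequality, removing the restriction to regular steps from the two explicit terms costs at most $CN^2e^{-c\ell^2}$. The factor $N^2$ can be absorbed because $\ell\ge\log N$. The first term then contributes exactly $\sigma_*\gamma_t$, by the definition of $h$, and the remaining terms give (\ref{eqn_Q}).
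\end{proof}

Dependence between nearby gains is handled by the following standard inequality.

\begin{lemma}
\label{lem_lag}
Suppose that $Z_t$ is $\F_t$-measurable and $\E[e^{Z_t}|\F_{t-n}]\le1$ for $t\ge n$. Then $\Prob(\sum_{t\in I}Z_t\ge n\ell^2)\le e^{-\ell^2}$ for each fixed finite interval $I\subset[n,\infty)$.
\end{lemma}

\begin{proof}
Split the sum into $n$ parts according to the residue of $t$ modulo $n$. By successive conditioning the exponential of each part has mean at most one. By convexity the same is true of the exponential of their average. Markov's inequality completes the proof.
\end{proof}

Let $\mathcal E_t\in\F_t$ be the event that $|y_i|\le\ell$ for all $i<t$. For the running average with $L\le N^3$ the lag will always be $n=\lceil L\ell^2\rceil$. On $\mathcal E_{t-n}$ one has $|k_{t-n}|\le\ell^D$, and so
\begin{equation}
k_t=\theta+\frac1L\sum_{j=0}^{n-1}(1-1/L)^jg(y_{t-1-j})\ ,\qquad |\theta|\le\ell^De^{-\ell^2}\le L^{-2}\ ,
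\label{eqn_window}
\end{equation}
where $\theta=(1-1/L)^nk_{t-n}$ is $\F_{t-n}$-measurable.

\section{Proof of the lower bounds}

Put $K=D+2$ and define
\[
R_*=\frac{\ell^K}{\sqrt N}\ ,\qquad \Lambda=\frac{N}{\ell R_*^2}\ ,\qquad \tau=\min\{t:|R_t|\ge4R_*\}\le\Tesc\ .
\]
From time $\tau$ onwards, feed the gain rule with independent standard normal variables in place of the true outputs. This does not affect $\tau$. Every output now has conditional density $p_R$ for some $|R|\le4R_*$. Let $\bar\gamma_t=\gamma_t$ if $|\gamma_t|\le1/\Lambda$, and let $\bar\gamma_t=0$ otherwise.

\begin{proposition}
\label{prop_trap}
Suppose that for some $n\ge1$ and $m\ge0$, and all $t\ge n$,
\begin{equation}
\sigma_*\E[\bar\gamma_t|\F_{t-n}]\le m\,\E[\bar\gamma_t^2|\F_{t-n}]^{1/2}\qquad\mbox{on }\mathcal E_{t-n}\ .
\label{eqn_hyp}
\end{equation}
If $Tm^2+n\ell^2\le N^3\ell^{-4K-2}$ and $T\le\exp(\ell^{3/2})$, then $\Prob(\tau\le T)\le e^{-c\ell^2}$.
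\end{proposition}

\begin{proof}
The bound on $T$ allows us to discard $O(T^2)$ events of probability $e^{-c\ell^2}$. We may thus assume that $|R_0|<R_*$, that all steps before $T$ are regular and that $\mathcal E_T$ holds.

Suppose that $\tau\le T$. Let $t_0-1$ be the last time before $\tau$ with $|R_t|<R_*$, and let $I=[t_0,\tau)$. Then $|R_{t_0}|\le2R_*$, and $|R_t|\in[R_*,4R_*)$ for $t\in I$. In this band (\ref{eqn_Q}) gives $Q_t\ge2\Lambda\gamma_t^2-e^{-c\ell^2}$. Since $X(4R_*)-X(2R_*)\ge cR_*^{-2}$, summing (\ref{eqn_dX}) gives
\begin{equation}
cR_*^{-2}\le\sum_{t\in I}(M_t-\Lambda\gamma_t^2)+\sum_{t\in I}(\sigma_*\gamma_t-\Lambda\gamma_t^2)\ .
\label{eqn_cross}
\end{equation}
We show that both sums are at most $CR_*^{-2}/\ell$ for all intervals $I\subset[0,T)$ at once, which is a contradiction.

For the first sum, set $M_t=0$ when $|R_t|$ is outside the band. Then $|M_t|\le b|\gamma_t|$ with $b=\ell^DR_*^{-3}$. With $\lambda=2\Lambda/b^2$, Hoeffding's lemma gives $\E[e^{\lambda(M_t-\Lambda\gamma_t^2)}|\F_t]\le1$. Except with probability $e^{-\ell^2}$, the sum over a fixed interval is therefore at most $\ell^2/\lambda=R_*^{-2}/(2\ell)$.

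In the second sum the terms with $|\gamma_t|>1/\Lambda$ are negative, so $\gamma_t$ may be replaced by $\bar\gamma_t$. The terms with $t<n$ contribute at most $n/(4\Lambda)$. For $t\ge n$ let $\zeta_t=\sigma_*\bar\gamma_t-\Lambda\bar\gamma_t^2$ on $\mathcal E_{t-n}$, and $\zeta_t=0$ otherwise. Then $|\zeta_t|\le2|\bar\gamma_t|\le2/\Lambda$. Now take $\lambda=\Lambda/8$ and write $S=\E[\bar\gamma_t^2|\F_{t-n}]$. Since $e^x\le1+x+x^2$ for $|x|\le1$, on $\mathcal E_{t-n}$ we have
\[
\E[e^{\lambda\zeta_t}|\F_{t-n}]\le1+\lambda\big(m\sqrt S-\tfrac12\Lambda S\big)\le\exp\Big(\frac{\lambda m^2}{2\Lambda}\Big)\ .
\]
The final bound holds trivially off $\mathcal E_{t-n}$. By lemma~\ref{lem_lag}, except with probability $e^{-\ell^2}$, the second sum over a fixed interval is at most
\[
\frac{Tm^2/2+8n\ell^2+n/4}{\Lambda}\le\frac{9N^3\ell^{-4K-2}}{\Lambda}=\frac{9R_*^{-2}}{\ell}\ .
\]
A union bound over the intervals completes the proof.
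\end{proof}

In the applications $\ell=\log N$ unless stated otherwise.

\paragraph{Long memory.} Condition (\ref{eqn_hyp}) always holds with $n=m=1$. Every rule of the form (\ref{eqn_rule}) therefore needs $N^3/\log^AN$ iterations. This gives the lower bounds in theorem~\ref{thm_switch}(iii) and in the last sentence of theorem~\ref{thm_general}.

\paragraph{Theorem~\ref{thm_general}(i).} Let $\bar F=F$ where $|F|\le1/\Lambda$, and $\bar F=0$ elsewhere. The Gaussian average $\av{\bar F}$ does not depend on the source, while $\sigma_*$ has opposite values for the two sources. Choose a source for which $\sigma_*\av{\bar F}\le0$. Apply lemma~\ref{lem_compare} to $\bar F$ with $n=L$, $R'=0$ and $\hat R=d=4R_*$. This gives (\ref{eqn_hyp}) with $m=C\sqrt L\,\ell^{4K}N^{-2}$. Proposition~\ref{prop_trap} then applies with $T=cN^7/(L\ell^{12K+2})$.

\paragraph{Theorem~\ref{thm_switch}(i) and (ii).} Here $\bar\gamma_t$ is a deterministic non-negative multiple of $\sigma_t$, so it is enough to show that $\sigma_*\E[\sigma_t|\F_{t-n}]\le m$. Use (\ref{eqn_window}), lemma~\ref{lem_compare} with $R'=0$ and $\hat R=d=4R_*$, and lemma~\ref{lem_edge} at $R=0$. On $\mathcal E_{t-n}$ these give
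\begin{equation}
\sigma_*\E[\sigma_t|\F_{t-n}]\le\frac1{\sqrt L}\left(-\sigma_*B+\frac{C}{\sqrt L}+\frac{C\ell^{4K+1}L}{N^2}\right)\ .
\label{eqn_upperbias}
\end{equation}
One may thus take $m^2=C\ell^{8K+2}\max(1/L,\,L/N^4)$. Proposition~\ref{prop_trap} gives $\Tesc\ge\min(N^3L,\,N^7/L)/\log^AN$, which is the polynomial lower bound in both ranges.

Finally let $\beta\rho>0$, so that $\sigma_*B>0$, and let $L_0\le L\le N^2/\log^AN$. Take $\ell=(N^2/L)^{\delta'}$ with $\delta'=\min\{\delta/2,\,1/(4K+2)\}$. This cut-off is admissible when $A\ge1/\delta'$. The last term inside the bracket in (\ref{eqn_upperbias}) is at most $C/\ell$, so the bracket is negative if $L_0$ is large. Proposition~\ref{prop_trap} applies with $m=0$ and gives $\Tesc\ge\exp(\ell^{3/2})$. Since $\ell\ge\log N$, this exceeds every power of $N$.

\section{Proof of the upper bounds}

In this appendix $\ell=\log N$ and $\gamma_t=\eta\sigma_t$ with $\sigma_t=\pm1$. Put $J=2D+22$. Given $m\in[N^{-3},1]$, choose
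\begin{equation}
T=\lceil N^3\ell^J/m^2\rceil\ ,\qquad \eta=\frac{N\ell^3}{mT}\ .
\end{equation}
Then
\begin{equation}
\eta\le mN^{-2}\ell^{3-J}\ ,\qquad \eta^2T\le N^{-1}\ell^{6-J}\ .
\label{eqn_eta}
\end{equation}
Let $R_-=N^{-1/2}\ell^{-2}$ and let $\tau'$ be the first time at which $|R_t|\notin[R_-,\bar R)$. With high probability $N^{-1/2}/\ell\le|R_0|<\bar R$, and we condition on such a starting point. Then
\[
X(R_0)\ge-CN\ell^2\ ,\qquad X(R_-)\le-cN\ell^4\ .
\]
From time $\tau'$ onwards, feed the switch with outputs drawn at the frozen overlap $R_{\tau'-1}$. This does not affect the trajectory up to $\tau'$. Every output now has conditional density $p_{\tilde R_t}$, where $\tilde R_t=R_{\min(t,\tau'-1)}$ and $|\tilde R_t|\in[R_-,\bar R)$.

For $t<\tau'$, lemma~\ref{lem_step} gives $|Q_t|\le\eta^2N^2\ell^{D+9}+e^{-c\ell^2}$ and $|M_t|\le\eta N^{3/2}\ell^{D+6}$. With high probability all steps before $T$ are regular. By (\ref{eqn_eta}) and Azuma's inequality, with high probability,
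\begin{equation}
\big|X(R_t)-X(R_0)-\eta\Sigma_t\big|\le N\quad\mbox{for all }t\le\min(T,\tau')\ ,\qquad \Sigma_t=\sum_{i<t}\sigma_*\sigma_i\ .
\label{eqn_linear}
\end{equation}
Progress is thus measured by the excess of correct over incorrect signs.

\begin{proposition}
\label{prop_escape}
Suppose that $n\le N^3$ and that $\sigma_*\E[\sigma_t|\F_{t-n}]\ge m$ on $\mathcal E_{t-n}$ for $n\le t\le T$. Then $\Tesc\le T$ with high probability.
\end{proposition}

\begin{proof}
Let $\lambda=\ell\sqrt{n/T}$. By Hoeffding's lemma, lemma~\ref{lem_lag} applies to
\[
Z_t=\lambda\sigma_*\big(\E[\sigma_t|\F_{t-n}]-\sigma_t\big)-\lambda^2/2\ .
\]
Since $\mathcal E_T$ holds with high probability, so does the bound $\Sigma_t\ge mt-2n-2\ell\sqrt{nT}$ for all $t\le T$. By (\ref{eqn_eta}), $\eta(2n+2\ell\sqrt{nT})\le N$. Equation (\ref{eqn_linear}) now gives
\[
X(R_t)\ge\eta mt-CN\ell^2\qquad\mbox{for }t\le\min(T,\tau')\ .
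\]
This excludes an exit through $R_-$ by time $T$. It also excludes $\tau'>T$, because $\eta mT=N\ell^3$ would then give $X(R_T)>0$.
\end{proof}

\subsection{The majority vote}

Take $n=L$, which may be assumed odd. By (\ref{eqn_signs}), each vote equals $\sigma_*$ with conditional probability at least $\frac12+cR_-^4$, whatever the past. The number of correct votes therefore stochastically dominates a binomial variable with this success probability. The probability of a correct majority among $L$ independent votes with success probability $p$ has derivative
\[
L\binom{L-1}{(L-1)/2}\,[p(1-p)]^{(L-1)/2}\ge c\sqrt L\qquad\mbox{for }|p-\tfrac12|\le\frac{1}{4\sqrt L}\ .
\]
Hence $\sigma_*\E[\sigma_t|\F_{t-L}]\ge c\sqrt LR_-^4$. Proposition~\ref{prop_escape} with $m=\sqrt L\,N^{-2}\ell^{-9}$ proves theorem~\ref{thm_general}(ii).

\subsection{The running average below the jump}

Take $m=L^{-1/2}/\ell$ in case (i) of theorem~\ref{thm_switch} with $\beta\rho<0$, and $m=\sqrt L\,N^{-2}\ell^{-9}$ in case (ii). These choices give the stated times, so it remains to check the hypothesis of proposition~\ref{prop_escape} with $n=\lceil L\ell^2\rceil\le N^3$. Condition on $\F_{t-n}$, assume $\mathcal E_{t-n}$ and write $R^\circ=\tilde R_{t-n}$. Let $R_c=C_0L^{-1/8}$, where the constant $C_0$ is chosen below, before $L_0$.

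\paragraph{Motion within the window.} Except with probability $e^{-c\ell^2}$, all steps in $[t-n,t)$ are regular. Split each increment of $R$, restricted to regular steps, into its conditional mean and a martingale difference. By Azuma's inequality and (\ref{eqn_eta}), except with probability $e^{-c\ell^2}$, the martingale parts summed over any sub-interval of the window are in magnitude at most
\[
\eta\sqrt n\,\ell^{D+2}\le R_-\ell^{-3}\ .
\]
When $R_-\le|R|\le\min(2R_c,\bar R)$, equation (\ref{eqn_dR}) bounds the magnitude of the conditional mean by
\[
C|R|\big(\eta R_c^2+\eta^2N\ell^D\big)+e^{-c\ell^2}\le\frac{|R|}{n\ell^3}\ .
\]
The last inequality uses $\eta nR_c^2\le CmL^{3/4}N^{-2}\le CN^{-1/4}$, valid for both choices of $m$, and $\eta^2Nn\le\ell^{6-2J}$. It follows that once the overlap has magnitude at most $R_c$, it changes by a relative amount less than $\ell^{-2}$ during the rest of the window. Indeed, up to the first violation the total relative change would be at most $3\ell^{-3}$. Freezing at $\tau'$ preserves this conclusion.

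\paragraph{The case $|R^\circ|>R_c$.} Single steps are much smaller than $R_c$. Outside the exceptional event, $|\tilde R_i|\ge R_c/2$ therefore holds throughout the window. In (\ref{eqn_window}) write $g(y_i)$ as $G(\tilde R_i)$ plus a martingale difference. By (\ref{eqn_signs}) the means contribute at least $cC_0^4L^{-1/2}$ to $\sigma_*k_t$. The martingale part has variance at most $C/L$. Both constants are independent of $C_0$. For $C_0$ large, Chebyshev's inequality gives $\sigma_*\E[\sigma_t|\F_{t-n}]\ge\frac12\ge m$.

\paragraph{The case $|R^\circ|\le R_c$.} If $|\tilde R_i-R^\circ|$ ever exceeds $d=\ell^{-2}|R^\circ|$, draw the remaining outputs of the window from $p_{R^\circ}$. This changes the mean sign by at most $2e^{-c\ell^2}\le1/L$. Lemma~\ref{lem_compare} now applies with $R'=R^\circ$ and $\hat R=2|R^\circ|$, because $n\hat R^6d^2\le CC_0^8\ell^{-2}$. It shows that the mean sign is within $C\sqrt L(R^\circ)^4/\ell$ of its value for independent outputs at overlap $R^\circ$.

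That value is given by lemma~\ref{lem_edge}. Here $\sigma_*u=|u|\le CC_0^4$, so that $2\Phi(|u|)-1\ge c\sqrt L(R^\circ)^4$. For $L\ge L_0$ with $L_0$ large, this term absorbs both the comparison error and the $O(R^4)$ error in (\ref{eqn_bias}). Since $|R^\circ|\ge R_-$,
\[
\sigma_*\E[\sigma_t|\F_{t-n}]\ge\frac{c\sqrt L}{N^2\ell^8}-\frac{\sigma_*B}{\sqrt L}-\frac CL\ .
\]
In case (i) we have $\sigma_*B<0$, and the right-hand side is at least $|B|/(2\sqrt L)\ge m$. In case (ii) the first term dominates if $A\ge9$, and the right-hand side is again at least $m$. This proves the upper bounds in theorem~\ref{thm_switch}(i) and (ii).

\subsection{The running average above the jump}
\label{app_long}

Take $m=1$, so that $T=\lceil N^3\ell^J\rceil\le L$ when $A>J$. Since $\eta|\Sigma_t|\le N\ell^3$, equation (\ref{eqn_linear}) excludes an exit through $R_-$ whatever the signs are. It also shows that $\Tesc\le T$ as soon as
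\begin{equation}
\max_{t\le T}\Sigma_t\ge CT/\ell\ .
\label{eqn_goal}
\end{equation}
For example, (\ref{eqn_goal}) holds for either source if $\sigma_t=1$ for the first $T/3$ steps and $\sigma_t=-1$ afterwards. This proves the remark about clocks in section~\ref{sec_results}.

For the running average, define the martingale
\[
S_t=\sigma_*\sum_{i<t}(1-1/L)^{-i}\big(g(y_i)-G(\tilde R_i)\big)\ .
\]
Since $k_0=0$ and $\sigma_*G\ge0$, we have $\sigma_*k_t\ge L^{-1}(1-1/L)^{t-1}S_t$. Thus $\sigma_t=\sigma_*$ whenever $S_t>0$. For $t\le T$ the weights lie in $[1,4]$. The increments therefore have bounded conditional fourth moments, and conditional variances in a fixed interval $[c_1,C_1]$ with $c_1>0$. Let $V_t$ be the sum of the first $t$ conditional variances.

The martingale invariance principle \citep{durrett78} states that a normalised martingale which satisfies Lindeberg's condition, and is indexed by its accumulated conditional variance, converges in law to Brownian motion. The fourth moments give Lindeberg's condition here. Hence $S_t/\sqrt T$, as a function of $V_t/T\in[0,c_1]$, converges to Brownian motion.

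By scaling, the probability that Brownian motion is positive throughout $[c_1\vartheta,3C_1\vartheta]$ is positive and does not depend on $\vartheta$. With positive probability this event occurs for infinitely many of the values $\vartheta=2^{-j}$, and by Blumenthal's zero-one law that probability is one. Given $\epsilon>0$, there is thus a finite set of values $\vartheta<c_1/(3C_1)$ such that the event occurs for one of them with probability greater than $1-\epsilon$. This is an open condition on the path, so the same holds for the rescaled martingale when $N$ is large.

When the event occurs, $S_t>0$ for all $t\in[\vartheta T,3\vartheta T]$, and so $\Sigma_{\lfloor3\vartheta T\rfloor}\ge\vartheta T-O(1)$. The finite set does not depend on $N$, so (\ref{eqn_goal}) follows for large $N$. As $\epsilon$ was arbitrary, $\Tesc\le T$ with high probability. This proves theorem~\ref{thm_switch}(iii). Escape occurs before more than $L$ outputs have been seen, so the same gains can be produced by a rule with memory $L$. This completes the proof of theorem~\ref{thm_general}.

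\end{document}
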